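# A Sharp Spectral Bound on the Entropy and Partition Function of the Linear Ordering Family

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the exponential family on the permutations of $n$ items whose basis functions are the pairwise comparisons. We prove that every distribution on permutations has entropy at most $\log n!-\frac{\pi}{2}\|\mu\|_*+O(n)$, where $\|\mu\|_*$ is the trace norm of its matrix of mean comparisons. Equivalently, the log-partition function is $\log n!+O(n)$ whenever the parameter matrix has spectral norm at most $\pi$. The constants $\pi/2$ and $\pi$ are optimal. The entropy bound is attained up to $O(n)$ by the uniform distribution on the linear extensions of every partial order.

As an application, suppose that every pair of items has one of its two orders with probability at least $\frac12+\varepsilon$. If these orders are transitive, or if $\varepsilon\ge\frac16$, then the entropy is at most $(1-2\varepsilon)\log n!+O(n)$. In these cases this gives the optimal constant in a problem of Leighton and Moitra. We show that the same statement for all $\varepsilon$ without transitivity is equivalent to a matrix inequality, which we leave open.

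## 1. Introduction

Wainwright, Jaakkola and Willsky [17] bounded the partition function of a Markov random field (MRF) by splitting its parameters among tractable subproblems. Werner [19] extended the method to arbitrary discrete exponential families. He asked what can be done for a combinatorially large family that is not an MRF, and named permutations with the Linear Ordering objective as a candidate. He also noted two weaknesses of the method at non-zero temperature: the bound is tight only in trivial cases, and adding a subproblem can make it worse.

In this text we treat the linear ordering family. Decomposition into trees can overestimate its log-partition function by a constant factor. We replace the trees with a single subproblem whose parameters are restricted in spectral norm rather than in support. We determine exactly how large this norm may be, and show that the resulting bound is tight up to $O(n)$ on large classes of instances.

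### 1.1. The linear ordering family

Let $X$ be the set of permutations of $n\ge2$ items, where $x_i$ is the position of item $i$. Put $\phi_{ij}(x)=\operatorname{sign}(x_j-x_i)$. For a real skew-symmetric matrix $\theta$, let

$$p(x\,|\,\theta)=\exp[\theta\phi(x)-F(\theta)],\qquad \theta\phi(x)=\sum_{i<j}\theta_{ij}\phi_{ij}(x).\tag{1}$$

This is the Babington Smith model [11]. Finding its mode is the Linear Ordering Problem. Counting the linear extensions of a partial order is a limiting case of evaluating $F$.

Any distribution $p$ on $X$ has an entropy $H(p)$ and a skew-symmetric matrix of *mean parameters*

$$\mu_{ij}=\mathbb E\,\phi_{ij}(x)=2\Pr(i\text{ precedes }j)-1 .$$

Since $\log n!\sim n\log n$, errors of size $O(n)$ are of lower order.

### 1.2. Existing bounds

The decomposition bound of [17, 19] is

$$F(\theta)\le\sum_s\rho^sF(\theta^s/\rho^s),\qquad \sum_s\theta^s=\theta,\quad\rho^s>0,\quad\sum_s\rho^s=1.\tag{2}$$

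By duality, bounding $F$ amounts to bounding $H(p)$ in terms of $\mu$. For MRFs, a spectral entropy bound is given by the log-determinant relaxation [18]. For permutations, two special cases have been studied in combinatorics.

In the first, some entries of $\mu$ equal $\pm1$ and so define a partial order. Kahn and Kim [7] determined the largest possible entropy up to $O(n)$, using graph entropy.

In the second, $|\mu_{ij}|\ge2\varepsilon$ for all $i\ne j$. We then call $p$ *$\varepsilon$-unbalanced*, and the signs of $\mu$ form a tournament. Leighton and Moitra [9] conjectured that $H(p)\le(1-\vartheta)\log n!$ for some $\vartheta>0$ depending only on $\varepsilon$. They proved it for transitive tournaments, with $\vartheta$ of order $\varepsilon^4$.

Acan, Devlin and Kahn [1] proved the conjecture with $\vartheta=\exp(-\varepsilon^{-O(1)})$, and obtained $\varepsilon^2/8$ in the transitive case. A mixture of one fixed permutation with the uniform distribution shows that $\vartheta\le2\varepsilon$. It is suggested in [1] that $2\varepsilon$ is close to the truth for transitive tournaments and that these are the worst case.

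### 1.3. Contributions

We obtain the following.

* *An entropy bound with the optimal constant* (Theorem 1). Every distribution on $X$ satisfies $H(p)\le\log n!-\frac\pi2\|\mu\|_*+60n$.

* *A convex upper bound on $F$* (Theorem 2). It can be combined with any outer bound of the mean polytope, and cutting planes never make it worse.

* *Tightness up to $O(n)$* (Theorems 3–5). This holds for all partial orders, for monotone lower bounds on $\mu$, and for a class of long-range models. On one of these models, every decomposition into trees errs by order $n\log n$ (Theorem 6).

* *The optimal Leighton–Moitra constant in two cases* (Theorem 7). It equals $2\varepsilon$ for transitive tournaments, and for all tournaments if $\varepsilon\ge\frac16$. In the remaining case we determine it only within a factor of two. Theorem 8 reduces the missing factor to a question about matrices.

The constant $60$ is not optimized, so the results are of asymptotic interest.

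Several ingredients come from earlier work. The Fourier expansion of the comparison function was used at zero temperature in [3], and a Hilbert matrix certifies the discrepancy of the greater-than function in [14]. Conditioning on random coordinates to weaken correlations is due to [12, 13] and was applied to partition functions in [6]. See [2] for another approach to mean-field error bounds, and [20] for tail bounds on general double-indexed permutation statistics. Our proof combines conditioning with the Lebedev–Milin inequality, which gives the optimal constant, and with a refinement by quantiles, which gives the linear error term.

## 2. Notation

Logarithms are natural and $\mathrm i=\sqrt{-1}$. The symbol $[\![\alpha]\!]$ is the indicator of a statement $\alpha$. The spectral norm of a matrix is $\|\cdot\|$, and $\|\cdot\|_*$ is the sum of its singular values. Matrices named $\theta$, $\mu$ or $\eta$ are real and skew-symmetric, and $\theta\mu=\sum_{i<j}\theta_{ij}\mu_{ij}$.

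For a probability density $q$ on $[0,1]$ or $[0,1]^n$, we write $D(q)=\int q\log q$. For distributions $q,q'$ on $[0,1]$, we write $S(q,q')=\mathbb E\operatorname{sign}(v-u)$, where $u\sim q$ and $v\sim q'$ are independent.

## 3. Properties of the linear ordering family

This section collects the standard facts that we need.

### 3.1. Duality

For probability measures $P,P'$ and a bounded function $f$, the Gibbs inequality reads

$$\mathbb E_{P'}f\le \mathrm{KL}(P'\|P)+\log\mathbb E_Pe^f.\tag{3}$$

Together with its equality case, it gives

$$F(\theta)=\max_p\,[\theta\mu+H(p)].\tag{4}$$

The uniform distribution has $\mu=0$, so $F(\theta)\ge\log n!$. Since $\theta\mu=\frac12\operatorname{tr}(\theta^\top\mu)$, duality of the two matrix norms gives

$$\max_{\|\theta\|\le\pi}\theta\mu=\frac\pi2\|\mu\|_*.\tag{5}$$

The restriction to skew-symmetric $\theta$ loses nothing here, because a maximizer can be replaced with its skew-symmetric part.

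### 3.2. The Lebedev–Milin inequality

The first Lebedev–Milin inequality [5, Chapter 5] states that for all $a_1,\dots,a_N\in\mathbb C$,

$$\log\int_0^1\exp\Big(2\operatorname{Re}\sum_{k=1}^Na_ke^{2\pi\mathrm iku}\Big)du\le\sum_{k=1}^Nk|a_k|^2 .$$

Let $q$ be a bounded density and put $c_k=\int e^{2\pi\mathrm iku}q(u)\,du$. Taking $a_k=\bar c_k/k$, applying (3), and letting $N\to\infty$ yields

$$\sum_{k\ge1}\frac{|c_k|^2}{k}\le D(q).\tag{6}$$

### 3.3. Hilbert matrices

For an integer $d\ge0$, let $\eta^d_{ij}=1/(j-i)$ if $|j-i|>d$, and $\eta^d_{ij}=0$ otherwise. This is a Toeplitz matrix whose symbol has modulus $2|\sum_{k>d}\sin(k\xi)/k|$. For $0<\xi<\pi$, the full series $\sum_{k\ge1}\sin(k\xi)/k$ equals $(\pi-\xi)/2$. Its partial sums lie in $[0,\pi-\xi]$, by the inequalities of Fejér–Jackson and Turán [16]. Hence

$$\|\eta^d\|\le\pi.\tag{7}$$

Since $\log j\le\sum_{i<j}1/(j-i)\le1+\log j$ for each fixed $j$, we also have

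$$\log m!\le\sum_{1\le i<j\le m}\frac1{j-i}\le\log m!+m.\tag{8}$$

## 4. The spectral bound

In §4.1 we consider orders generated by independent positions. This is where the constant $\pi$ arises. In §4.2 we pass to arbitrary distributions, and in §4.3 we formulate the resulting optimization tasks.

### 4.1. Independent positions

**Lemma 1.** *Let $\|\theta\|\le\pi$ and let $q_1,\dots,q_n$ be bounded densities on $[0,1]$. Then*

$$\sum_{i<j}\theta_{ij}S(q_i,q_j)\le\sum_iD(q_i)+\pi n.$$

*Proof.* For $|w|<1$ we have

$$\operatorname{sign}w=2w+\frac2\pi\sum_{k\ge1}\frac{\sin2\pi kw}{k},$$

and the partial sums are uniformly bounded. Define vectors $y\in[-1,1]^n$ and $c_k\in\mathbb C^n$ by $y_j=\int(2u-1)q_j(u)\,du$ and $c_{kj}=\int e^{2\pi\mathrm iku}q_j(u)\,du$. Integrating the series gives

$$S(q_i,q_j)=y_j-y_i+\frac2\pi\sum_{k\ge1}\frac{\operatorname{Im}(\bar c_{ki}c_{kj})}{k}.\tag{9}$$

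By skew-symmetry,

$$\sum_{i<j}\theta_{ij}S(q_i,q_j)=\mathbf 1^\top\theta y+\frac1\pi\sum_{k\ge1}\frac{\operatorname{Im}(c_k^*\theta c_k)}k\le\pi n+\sum_j\sum_{k\ge1}\frac{|c_{kj}|^2}k .$$

Now apply (6) to each $q_j$. ∎

### 4.2. Arbitrary distributions

The following is our main result.

**Theorem 1.** *Every distribution $p$ on $X$, with mean parameters $\mu$, satisfies*

$$H(p)\le\log n!-\frac\pi2\|\mu\|_*+60n.\tag{10}$$

*Equivalently,*

$$\|\theta\|\le\pi\quad\Longrightarrow\quad F(\theta)\le\log n!+60n.\tag{11}$$

*Proof.* In appendix A. ∎

Neither $\pi/2$ nor $\pi$ can be increased, even if $60n$ is replaced with $o(n\log n)$. Indeed, let $p$ be concentrated on the identity permutation. Then $H(p)=0$, while (5), (7) and (8) give $\frac\pi2\|\mu\|_*\ge\eta^0\mu\ge\log n!$. Similarly, $F(\beta\eta^0)\ge\beta\log n!$ for $\beta>1$.

The linear term is also necessary. In the same example, $\eta^0\mu-\log n!$ is asymptotic to $n$ times Euler's constant.

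### 4.3. Primal and dual tasks

Let $M$ be any compact convex set containing the mean polytope $\operatorname{conv}\phi(X)$. It may be the cube $\{|\mu_{ij}|\le1\}$, or a polytope $M_\Delta$ obtained from a collection of subproblems as in [19]. Put $\bar F_M(\theta)=\max_{\mu\in M}\theta\mu$.

**Theorem 2.** *For every $\theta$ we have $F(\theta)\le\log n!+U_M(\theta)+60n$, where*

$$U_M(\theta)=\min_{\|\theta'\|\le\pi}\bar F_M(\theta-\theta')=\max_{\mu\in M}\Big[\theta\mu-\frac\pi2\|\mu\|_*\Big].\tag{12}$$

*Proof.* The two expressions agree by (5) and the minimax theorem for the function $(\theta-\theta')\mu$. The bound follows from (4) and (10). ∎

The primal task splits $\theta$ into two subproblems. The part $\theta'$ changes the log-partition function of the uniform distribution by only $O(n)$. The remainder is treated at zero temperature.

If $M$ is given by polynomially many linear inequalities, (12) is a semidefinite program of polynomial size. The entropy term does not depend on $M$, so a cutting plane can only decrease $U_M$. Thus the difficulty described in [19, §6.2] does not occur for this bound.

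## 5. Lower bounds on the trace norm

To apply Theorem 1, we need to estimate $\|\mu\|_*$ from the entries of $\mu$. We use positive definite kernels as in [4], with a periodic analogue of Logan's extremal function [10].

Let $g=(\mu^\top\mu)^{1/2}$, so that $\sum_ig_{ii}=\|\mu\|_*$. Fix $b>0$ and an integer $k\ge2$. Call a pair $\{i,j\}$ *good* if $b\le|\mu_{ij}|\le(2k-1)b$.

**Lemma 2.** *Let $\mu$ be any real skew-symmetric matrix and $W$ any set of items. For $i\in W$, let $d_i$ be the number of $j\in W\setminus\{i\}$ such that $\{i,j\}$ is not good. Then*

$$\sum_{i\in W}\frac{e^{-tg_{ii}}}{d_i+1}\le1,\qquad\text{where } t=\frac{(k-1)\pi}{kb}.\tag{13}$$

*In particular, if $W$ contains all items, then*

$$t\|\mu\|_*\ge\sum_i\log\frac n{d_i+1}.\tag{14}$$

*Proof.* The Hermitian matrix $\mathrm i\mu$ has absolute value $g$. Hence $tg+\mathrm is\mu$ is positive semidefinite for $0\le s\le t$. By the Schur product theorem, so are all its entrywise powers. Expanding the exponential and keeping only the constant term, we get for every real vector $w$

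$$\sum_{i,j}w_iw_je^{tg_{ij}}\cos(s\mu_{ij})\ge\Big(\sum_iw_i\Big)^2.\tag{15}$$

Put $\alpha=\pi/k$. Comparing the coefficients of each $\cos lu$ shows that

$$2(\cos u-\cos\alpha)\sum_{l=1}^{k-1}\sin(l\alpha)\cos(lu)=(1+\cos ku)\sin\alpha .$$

The sum on the left is therefore non-positive for $\alpha\le u\le2\pi-\alpha$. Define

$$\gamma(y)=\frac{\sum_{l=1}^{k-1}\sin(l\alpha)\cos(l\alpha y/b)}{\sum_{l=1}^{k-1}\sin(l\alpha)} .$$

This is a convex combination of functions $\cos sy$ with $0\le s\le t$. So $\gamma\le1$, and (15) holds with $\gamma(\mu_{ij})$ in place of the cosine. Moreover, $\gamma(\mu_{ij})\le0$ for good pairs.

Take $w_i=e^{-tg_{ii}}/(d_i+1)$ on $W$ and $w_i=0$ elsewhere. Put $a_i=w_ie^{tg_{ii}/2}$. Since $g$ is positive semidefinite, $g_{ij}\le(g_{ii}+g_{jj})/2$. Discarding the good pairs gives

$$\Big(\sum_iw_i\Big)^2\le\sum_{\substack{i,j\in W\\ i=j\text{ or }\{i,j\}\text{ not good}}}a_ia_j\le\sum_{i\in W}(d_i+1)a_i^2=\sum_iw_i .$$

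This proves (13). If $W$ contains all items, the arithmetic-geometric mean inequality gives $\prod_iw_i\le n^{-n}$, which is (14). ∎

## 6. Instances on which the bound is tight

### 6.1. Partial orders

Let $e(P)$ be the number of linear extensions of a partial order $P$ on the items. Say that $\mu$ *completes* $P$ if $\mu_{ij}=1$ whenever $i<_Pj$.

**Theorem 3.** *Let $\mu$ be either the mean matrix of a uniformly random linear extension of $P$, or a completion of $P$ with the least trace norm. Then*

$$0\le\log e(P)-\Big(\log n!-\frac\pi2\|\mu\|_*\Big)\le60n .$$

*Proof.* For the mean matrix, the upper bound is (10). The mean matrix is a completion, so the upper bound also holds for a completion with the least trace norm.

The lower bound holds for every completion. Apply Lemma 2 with $b=1$ and $k=2$, taking for $W$ a chain of $P$. The numbers $w_i=e^{-\pi g_{ii}/2}$ then sum to at most $1$ on every chain. Hence the box $\prod_i[0,w_i]$ lies in the chain polytope of $P$, which consists of the non-negative vectors with this property. By Stanley's theorem [15], this polytope has volume $e(P)/n!$. Therefore $e(P)/n!\ge\exp(-\frac\pi2\|\mu\|_*)$. ∎

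The device of inscribing a box in the chain polytope is from [7]. Theorem 3 shows that on partial orders, (10) has the same order of precision as the Kahn–Kim estimate.

### 6.2. Monotone constraints on the means

Call numbers $b_{ij}\in[0,1]$, $i<j$, *monotone* if $b_{i'j'}\ge b_{ij}$ whenever $i'\le i<j\le j'$. In the ranking literature, this condition is known as strong stochastic transitivity.

**Theorem 4.** *Let $b_{ij}$ be monotone, and let $H^*$ be the largest entropy of a distribution with $\mu_{ij}\ge b_{ij}$ for all $i<j$. Then*

$$-3n\le H^*-\Big(\log n!-\sum_{i<j}\frac{b_{ij}}{j-i}\Big)\le60n .$$

*The upper bound does not require monotonicity.*

*Proof.* The upper bound follows from (10), because $\frac\pi2\|\mu\|_*\ge\eta^0\mu$.

For the lower bound, draw $\tau$ uniformly from $[0,1]$ and call a pair $i<j$ *forced* if $b_{ij}>\tau$. Put $s_1=1$. Let $s_{a+1}$ be the least $j$ such that $(s_a,j)$ is forced, as long as one exists. Cut the items into consecutive blocks starting at $s_1,s_2,\dots$, with sizes $n_1,n_2,\dots$. Keep the blocks in order and shuffle each one uniformly.

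By monotonicity, no block contains a forced pair. Hence the resulting distribution has $\mu_{ij}\ge\Pr((i,j)\text{ is forced})=b_{ij}$.

Again by monotonicity, items in distinct non-adjacent blocks always form a forced pair. Between two adjacent blocks there are at most $d$ pairs at distance $d$, so these pairs contribute at most $n_a+n_{a+1}$ to the sum of $1/(j-i)$. Using (8) twice,

$$\log n!-\sum_{\text{forced}}\frac1{j-i}\le\sum_{\text{not forced}}\frac1{j-i}\le\sum_a\log n_a!+3n .$$

The sum $\sum_a\log n_a!$ is the entropy given $\tau$. Average over $\tau$ and use the concavity of entropy. ∎

### 6.3. Long-range models

The next class contains the Mallows model and the power laws $\theta_{ij}=\beta(j-i)^{-\alpha}$ with $\beta\ge0$ and $\alpha\le1$.

**Theorem 5.** *Let $\theta_{ij}=\psi_{j-i}/(j-i)$ for $i<j$, where $0\le\psi_1\le\psi_2\le\cdots$. Then*

$$-3n\le F(\theta)-\log n!-\sum_{i<j}\max\Big\{\theta_{ij}-\frac1{j-i},\,0\Big\}\le60n .$$

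*The bound of Theorem 2, with $M$ the cube, exceeds $F(\theta)$ by at most $63n$.*

*Proof.* Let $\theta'_{ij}=\min\{\psi_{j-i},1\}/(j-i)$ for $i<j$. This matrix is a convex combination of $\eta^0,\dots,\eta^{n-1}$, the last of which is zero. So $\|\theta'\|\le\pi$ by (7), and using $\theta'$ in (12) gives the upper bound. For the lower bound, substitute into (4) the distribution from Theorem 4 with $b_{ij}=[\![\psi_{j-i}>1]\!]$. ∎

In particular, $F(\beta\eta^0)=\max\{1,\beta\}\log n!+O(n)$ for fixed $\beta\ge0$. The model thus has a phase transition at $\beta=1$. Decomposition into trees does not locate it.

**Theorem 6.** *If each $\theta^s$ in (2) is supported on a forest, then the right-hand side of (2) is at least*

$$\log n!+\frac13\sum_{i<j}\theta_{ij}-n\log3 .$$

*Proof.* Fix a forest. Color the items by elements of $\{0,1,2\}$ so that $c_j\equiv c_i+1\pmod 3$ on each edge $i<j$, giving the root of each tree a uniformly random color. Sort the items by color and break ties uniformly. Every edge $i<j$ then has $\mu_{ij}=1/3$, and the entropy is at least $\log(n!/3^n)$. By (4),

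$$\rho^sF(\theta^s/\rho^s)\ge\frac13\sum_{i<j}\theta^s_{ij}+\rho^s\log(n!/3^n).$$

Now sum over $s$. ∎

For $\theta=\eta^0$, every such bound is at least $\frac43\log n!-O(n)$, whereas $F(\theta)=\log n!+O(n)$.

## 7. Unbalanced distributions

### 7.1. Entropy bounds

**Theorem 7.** *Let $0<\varepsilon\le\frac12$ and let $p$ be $\varepsilon$-unbalanced. Then*

$$H(p)\le(1-2\varepsilon)\log n!+60n\tag{16}$$

*holds under any one of the following conditions:*

*(a) the tournament of $p$ is transitive;*

*(b) $\varepsilon\ge1/6$;*

*(c) $|\mu_{ij}|\le6\varepsilon$ for all pairs.*

*In each case, $2\varepsilon$ cannot be replaced with a larger constant. Without these conditions, (16) holds with $\varepsilon k/(k-1)$ in place of $2\varepsilon$, for any integer $k\ge2$ such that $\varepsilon\ge1/(4k-2)$.*

*Proof.* In case (a), number the items along the tournament. Then apply Theorem 4 with $b_{ij}=2\varepsilon$, together with (8).

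For the other statements, combine (10) with (14) for $b=2\varepsilon$. This gives, for an arbitrary distribution,

$$H(p)\le\log n!-\frac{\varepsilon k}{k-1}\sum_i\log\frac n{d_i+1}+60n.\tag{17}$$

In case (c), all pairs are good for $k=2$. If $\varepsilon\ge1/(4k-2)$, all pairs are good because $|\mu_{ij}|\le1$; for $k=2$ this is case (b). In both situations $d_i=0$, and we use $n\log n\ge\log n!$.

For optimality, take the identity with probability $2\varepsilon$ and a uniform permutation otherwise. Then $\mu_{ij}=2\varepsilon$ for all $i<j$, and $H(p)\ge(1-2\varepsilon)\log n!$. ∎

Case (b) gives a $\frac13$–$\frac23$ statement for arbitrary distributions. If $H(p)>\frac23\log n!+60n$, then some pair satisfies $\frac13<\Pr(i\text{ precedes }j)<\frac23$. The coefficient $\frac23$ of $\log n!$ is optimal.

### 7.2. The remaining case

Let $\vartheta(\varepsilon)=\liminf_{n\to\infty}\inf_p\,[1-H(p)/\log n!]$, where $p$ ranges over all $\varepsilon$-unbalanced distributions. Let

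$$\kappa=\inf\frac{\|B\|_*}{N\log N},$$

where the infimum is over $N\ge2$ and real skew-symmetric $N\times N$ matrices $B$ whose off-diagonal entries have modulus at least $1$. The next theorem shows that, as $\varepsilon\to0$, nothing is lost by passing from entropy to the trace norm.

**Theorem 8.** *We have $\pi\kappa\varepsilon\le\vartheta(\varepsilon)\le2\varepsilon$, and $\vartheta(\varepsilon)/\varepsilon\to\pi\kappa$ as $\varepsilon\to0$. Moreover, $1/\pi\le\kappa\le2/\pi$. Inequality (16) holds for all $\varepsilon$ and all $\varepsilon$-unbalanced distributions if and only if $\kappa=2/\pi$.*

*Proof.* An $\varepsilon$-unbalanced distribution has $\|\mu\|_*\ge2\varepsilon\kappa\,n\log n$. By (10), it satisfies $H(p)\le(1-\pi\kappa\varepsilon)\log n!+60n$. With the example in Theorem 7, this gives $\pi\kappa\varepsilon\le\vartheta(\varepsilon)\le2\varepsilon$. Applying (14) with $b=1$ and $k$ large gives $\kappa\ge1/\pi$. All the claims now follow once we show that $\limsup_{\varepsilon\to0}\vartheta(\varepsilon)/\varepsilon\le\pi\kappa$.

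Fix an admissible matrix $B$ and let $G=(B^\top B)^{1/2}+\mathrm iB$. Since $G$ is positive semidefinite, there is a finitely supported random vector $\xi\in\mathbb C^N$ with mean zero and $\mathbb E\,\bar\xi_a\xi_{a'}=G_{aa'}$. For small $\varepsilon$, define positive random densities

$$q_a(u)=1+2\sqrt{\pi\varepsilon}\,\operatorname{Re}(\xi_ae^{-2\pi\mathrm iu}),\qquad a=1,\dots,N .$$

By (9) and a Taylor expansion,

$$\mathbb E\,q_a=1,\qquad\mathbb E\,S(q_a,q_{a'})=2\varepsilon B_{aa'},\qquad\mathbb E\,D(q_a)=\pi\varepsilon G_{aa}+O_B(\varepsilon^{3/2}).$$

Let the items be the $n=N^L$ words of length $L$ over $\{1,\dots,N\}$. Attach the uniform density to the empty word. Given the density $f_w$ of a word $w$, with distribution function $\Phi_w$, draw a fresh copy of $\xi$ and put

$$f_{wa}(u)=f_w(u)\,q_a(\Phi_w(u)),\qquad a=1,\dots,N .$$

Finally, draw the positions of the items independently from their densities, and let $p$ be the law of their order.

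Consider two items that begin with $wa$ and $wa'$, where $a\ne a'$. Given $f_{wa}$ and $f_{wa'}$, their densities are independent and have these two functions as means. Also, $S$ is bilinear and invariant under an increasing change of variable. So the mean parameter of the two items is $2\varepsilon B_{aa'}$, and $p$ is $\varepsilon$-unbalanced.

From $\mathbb E\,q_a=1$ we get $\mathbb E\,D(f_{wa})=\mathbb E\,D(f_w)+\mathbb E\,D(q_a)$. The data processing inequality and the concavity of entropy then give

$$\log n!-H(p)\le\sum_{\text{items }w}\mathbb E\,D(f_w)=n\log n\,\Big(\frac{\pi\varepsilon\|B\|_*}{N\log N}+O_B(\varepsilon^{3/2})\Big).$$

Let $L\to\infty$, then let $\varepsilon\to0$, and finally take the infimum over $B$. ∎

## 8. Conclusion

For the linear ordering family, the concave function $\log n!-\frac\pi2\|\mu\|_*$ bounds the entropy from above, up to $O(n)$. It matches the largest possible entropy, up to $O(n)$, under partial order constraints and under monotone constraints. Dually, every parameter matrix of spectral norm at most $\pi$ can serve as a subproblem whose log-partition function is known up to $O(n)$. This provides a decomposition bound, for one of the families proposed in [19], that is tight to leading order on non-trivial instances at non-zero temperature.

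We have not decided whether $\kappa=2/\pi$. Consequently, for non-transitive tournaments with $\varepsilon<1/6$, the Leighton–Moitra constant is known only within a factor of two. It would also be useful to reduce the constant $60$ enough for (12) to be informative at practical sizes.

## A. Proof of Theorem 1

We first need a form of Pinsker's inequality for functions that are rarely non-zero. It is close to the Kearns–Saul inequality [8].

**Lemma 3.** *Let $|f|\le2$, $\mathbb E_Pf=0$ and $P(f\ne0)\le e^{-\ell}$, where $\ell\ge1$. Then for every probability measure $P'$, every real $c$ and every $a>0$,*

$$c\,\mathbb E_{P'}f\le a\,\mathrm{KL}(P'\|P)+\frac{4c^2}{a\ell}.$$

*Proof.* Let $s=c/a$ and $y=2|s|$. By (3), it suffices to show that $\mathbb E_Pe^{sf}\le e^{y^2/\ell}$. If $y\ge\ell$, this follows from $sf\le y$. If $y\le\ell$, then $e^y-1-y\le(y/\ell)^2e^\ell$, and so

$$\mathbb E_Pe^{sf}\le1+e^{-\ell}(e^y-1-y)\le1+y^2/\ell^2\le e^{y^2/\ell}.\qquad∎$$

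By (4) and (5), both (10) and (11) are equivalent to

$$\theta\mu\le\log n!-H(p)+60n\qquad\text{for all }p\text{ and all }\|\theta\|\le\pi.\tag{18}$$

By continuity, we may assume that $p>0$.

Let $z\in[0,1]^n$ be a random vector whose density at a point is $n!\,p(x)$, where $x$ is the order of the coordinates of that point. Then $\mu_{ij}=\mathbb E\operatorname{sign}(z_j-z_i)$, and the value of $D$ at this density is

$$D_0=\log n!-H(p).$$

All conditional densities of $z$ are positive and bounded. We will approximate $z$ by a random product distribution and apply Lemma 1 to it.

*Step 1: information increments.* Let $i_1,\dots,i_n$ be a uniformly random enumeration of the items, independent of $z$. For a fixed enumeration, let $\mathcal F_m$ be generated by $z_{i_1},\dots,z_{i_m}$. Let $h_m$ be the expected value of $D$ at the conditional density of $z_{i_{m+1}}$ given $\mathcal F_m$, averaged also over the enumeration. The chain rule gives

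$$D_0=\sum_{m=0}^{n-1}h_m,\qquad h_{m+1}-h_m=I_m\ge0.\tag{19}$$

Here $I_m$ is the conditional mutual information $I(z_i;z_j\,|\,z_A)$, averaged over all $m$-element sets $A$ and all pairs $\{i,j\}$ disjoint from $A$.

*Step 2: the product distribution.* For $0\le m\le n-1$, put

$$\ell_m=7\sqrt{\frac n{m+1}},\qquad L_m=\lceil2e^{\ell_m}\rceil\le e^{\ell_m+1},\qquad a_m=\frac{2(m+1)}{3n}.$$

Draw $K$ uniformly from $\{0,\dots,n-1\}$, independently of $z$ and of the enumeration. For the item $i=i_r$, let $m_i=\min\{r-1,K\}$, and let $P_i$ be the conditional density of $z_i$ given $\mathcal F_{m_i}$.

Cut $[0,1]$ into $L_{m_i}$ intervals of equal $P_i$-mass. Let $J_i$ be the interval that contains $z_i$, and put

$$Q_i(u)=L_{m_i}P_i(u)\,[\![u\in J_i]\!].$$

Then $Q_i$ is the conditional density of $z_i$ given $\mathcal F_{m_i}$ and $J_i$. Therefore

$$\mathbb E\,D(Q_i)=\mathbb E\log Q_i(z_i)=\mathbb E\,D(P_i)+\mathbb E\log L_{m_i}.$$

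*Step 3: its relative entropy.* By the symmetry of the enumeration, (19), and $\Pr(K\le m)=(m+1)/n$,

$$\sum_i\mathbb E\,D(P_i)=\mathbb E\sum_{r=0}^{n-1}h_{\min\{r,K\}}=D_0-\mathbb E\sum_{m=K}^{n-2}(n-1-m)I_m=D_0-\Lambda,$$

where

$$\Lambda=\sum_{m=0}^{n-2}\frac{(m+1)(n-1-m)}n\,I_m .$$

We have $\Pr(m_i=m)\le2/n$ and $\sum_m\ell_m\le14n$. Hence $\sum_i\mathbb E\log L_{m_i}\le29n$. Applying Lemma 1 to $Q_1,\dots,Q_n$ and taking expectations gives

$$\sum_{i<j}\theta_{ij}\,\mathbb E\,S(Q_i,Q_j)\le D_0-\Lambda+(29+\pi)n.\tag{20}$$

*Step 4: the error for one pair.* Fix the enumeration and $K$, so that expectations in this step are over $z$ only. Take a pair $\{i,j\}$ and name its items so that $i$ is enumerated first. This is harmless, because $\theta_{ij}\mu_{ij}$ and $\theta_{ij}S(Q_i,Q_j)$ are symmetric in $i$ and $j$. Put $m=m_i$ and $A=\{i_1,\dots,i_m\}$. Neither $i$ nor $j$ lies in $A$.

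Given $\mathcal F_m$, let $P'$ be the conditional law of $(z_i,z_j)$, and let $P$ be the product of its two marginals. We define a function $f$ of $(z_i,z_j)$, depending also on $z_A$, in two cases.

* Suppose that $m_i<m_j$. Then $z_i$ and $Q_i$ are $\mathcal F_{m_j}$-measurable. Since $Q_j$ is the law of $z_j$ given $\mathcal F_{m_j}$ and $J_j$, we have $\mathbb E\,S(Q_i,Q_j)=\mathbb E\,S(Q_i,\delta_{z_j})$, where $\delta$ denotes a point mass. Put
$$f=\operatorname{sign}(z_j-z_i)-S(Q_i,\delta_{z_j}).$$
Under $P$, this has mean zero given $J_i$ and $z_j$. It vanishes unless $z_j\in J_i$, an event of $P$-probability $1/L_m$.

* Suppose that $m_i=m_j$. Then $P=P_i\otimes P_j$. Put
$$f=\operatorname{sign}(z_j-z_i)-S(Q_i,Q_j).$$
Under $P$, this has mean zero given $J_i$ and $J_j$. It vanishes almost surely unless the interiors of $J_i$ and $J_j$ meet. Two partitions of $[0,1]$ into $L_m$ intervals have at most $2L_m-1$ such pairs of intervals, and each pair has $P$-probability $L_m^{-2}$.

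In both cases,

$$|f|\le2,\qquad\mathbb E_Pf=0,\qquad P(f\ne0)\le2/L_m\le e^{-\ell_m},\qquad\mathbb Ef=\mu_{ij}-\mathbb E\,S(Q_i,Q_j).$$

Apply Lemma 3 conditionally on $\mathcal F_m$ and average over $z_A$. This gives

$$\theta_{ij}\big(\mu_{ij}-\mathbb E\,S(Q_i,Q_j)\big)\le a_m\,I(z_i;z_j\,|\,z_A)+\frac{4\theta_{ij}^2}{a_m\ell_m}.\tag{21}$$

*Step 5: summing the errors.* We now average (21) over the enumeration and $K$. For a fixed pair we have $m=\min\{R,K\}$, where $R$ is the number of items enumerated before both $i$ and $j$. For $0\le r\le n-2$,

$$\Pr(R=r)=\frac{2(n-1-r)}{n(n-1)},\qquad\Pr(R>r)=\frac{(n-1-r)(n-2-r)}{n(n-1)} .$$

Consequently, the probability $\omega_r=\Pr(m=r)$ satisfies

$$\omega_r\le\Pr(R=r)+\frac1n\Pr(R>r)\le\frac{3(n-1-r)}{n(n-1)}\le\frac3n .$$

Given $m=r$, the set $A$ is a uniformly random $r$-element subset of the other $n-2$ items. So the first terms on the right of (21), summed over all pairs, contribute

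$$\binom n2\sum_{r=0}^{n-2}\omega_ra_rI_r\le\Lambda .$$

Since $\|\theta\|\le\pi$, we have $\sum_{i<j}\theta_{ij}^2\le\pi^2n/2$. The second terms therefore contribute at most

$$\frac{\pi^2n}2\sum_{r=0}^{n-2}\frac3n\cdot\frac4{a_r\ell_r}=\frac{9\pi^2n}7\sum_{r=0}^{n-2}\frac1{\sqrt{n(r+1)}}\le\frac{18\pi^2}7\,n<26n .$$

Add these two estimates to (20). The terms $\Lambda$ cancel, and we obtain $\theta\mu\le D_0+(55+\pi)n$. This proves (18). ∎
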